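# Provably Learning Deep Transformers with Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that causal softmax Transformers of any depth can be learned in polynomial time from queries that return a single bit. The model has multi-head attention, residual connections and SwiGLU feedforward networks (FFNs), without biases. Rotary position encoding and RMS normalisation are optional. Under conditions that hold for almost all weights, a deterministic algorithm recovers the parameters of every layer in time polynomial in the depth, the width and the bit length. Recovery is exact for rational weights, and costs a polynomial in $\log(1/\varepsilon)$ for accuracy $\varepsilon$ with randomly perturbed real weights. Earlier extraction methods for deep Transformers rely on pre-normalisation, inputs of large norm and vector-valued answers. Ours needs none of these. Its main tool is a prefix, independent of the weights, that passes unnoticed through all layers but the last, where it acts as an extra token. We also show that with ReLU FFNs, depth two already requires exponentially many queries.

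## 1 Introduction

How much does a Transformer reveal about its weights by answering queries? Bhattamishra, Shah, Hahn and Kanade (2026) formalised this question. They showed that one attention head can be recovered from real-valued answers, and even from binary labels. Kim and Kim (2026) extended the first result to one multi-head layer.

Models of practical interest are deep, and then the learner neither controls the input of an inner layer nor sees its output. Recent attacks get around this by exploiting one design choice. If every sublayer normalises its input, then on very large inputs all sublayers read nearly the same vectors, and the network behaves like one wide layer (Lin et al., 2026a,b; Tang and Wang, 2026). This reduction is unavailable when inputs are bounded, when normalisation follows the sublayer, or when there is no normalisation, as in the model of Bhattamishra et al. These attacks also read a full output vector. They leave open whether depth itself protects the weights. We show that, against polynomial-time learners, it does not.

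**Problem.** The target is an $L$-layer causal Transformer of width $d$, with $H$ heads of dimension $r=d/H$ and $m$ FFN units per layer. The learner chooses sequences of vectors. A value query returns the output at the last position, and a membership query returns only the sign of a scalar output.

**Contributions.**

**(i) Learning at any depth.** Under explicit rank conditions, $O(L^6r^6d^5)$ non-adaptive vector-valued queries yield all parameters in polynomial time (Theorem 4.1). No relation between depth and width is needed.

**(ii) One bit per query.** Our main result is that membership queries suffice, for almost all weights, whenever $d-1\le m\le d(d-9)/8$ (Theorem 5.1). This range contains the usual choice $m=4d$ once $d\ge41$. To our knowledge, no efficient learner for deep softmax Transformers was known even from real-valued scalar answers.

**(iii) Finite precision.** Both guarantees count bit operations and allow the oracle an error of $2^{-\mathrm{poly}}$ (Section 6).

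**(iv) A lower bound for ReLU.** With ReLU FFNs, two layers require $2^{\Omega(d)}$ queries, even after a random perturbation of the weights (Proposition 7.1).

The algorithm exploits the causal mask. Near the zero input, attention replaces a sequence by its running averages. We construct a prefix whose repeated running averages cancel in the first $L-1$ layers and stop cancelling in layer $L$. Mixed derivatives along several such prefixes let us insert a vector directly into the last layer. We learn that layer, invert it, and repeat. With membership queries, the inserted vector traces the decision boundary of the last FFN. The displacement of that boundary then reveals the hidden state.

## 2 Related Work

**Learning Neural Nets with Queries.** Provable algorithms exist for ReLU networks with one or two hidden layers (Chen et al., 2021; Daniely and Granot, 2023). Cryptanalytic attacks treat deeper ReLU networks, from values (Carlini et al., 2020) or labels (Carlini et al., 2025).

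**Extracting Transformers.** Shi and Fu (2026) study an isolated gated FFN, and Zheng et al. (2026) a complete block. The closest work is the large-input method of Lin et al. (2026a), for which we follow the account in Lin et al. (2026b). It treats the pre-normalised, rotary case of our model and observes the final residual vectors. Each of its steps has a polynomial-time guarantee, and it requires $LH\le d$. Lin et al. (2026b) reach 24 layers using nonlinear searches whose success is checked numerically. They also discuss generic identifiability results of Konda. Tang and Wang (2026) use large inputs to extract GPT-2 small from its logits. These attacks run in practice, which we do not claim for ours.

**Techniques.** Chowdhury (2026) describes uniform causal attention by the Cesàro matrix in a study of position bias. Our FFN step adapts Jennrich's algorithm (Leurgans et al., 1993) to tangential decompositions (Bernardi and Taufer, 2020). We separate heads with an adjoint algebra, as used by Garg et al. (2020). Bhattamishra et al. locate a decision boundary by bisection, and Shi and Fu use the parity of the activation. The new ingredients are the cancelling prefixes, the layer-by-layer recovery built on them, and the decoding of states and weights from labels.

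## 3 Definitions

**Model class.** An input is a sequence $X=(x_1,\dots,x_N)$ in $\mathbb R^d$, where $d=Hr$ and $r\ge2$. Each layer has its own weights $Q_h,K_h,V_h\in\mathbb R^{r\times d}$ and $O_h\in\mathbb R^{d\times r}$ for $h\in[H]$, and $a_k,b_k,c_k\in\mathbb R^d$ for $k\in[m]$. Put
$$M_h=O_hV_h,\qquad W_{h,\Delta}=K_h^\top R^\Delta Q_h,\qquad F(x)=\sum_k b_k\,\sigma(a_k\cdot x)\,(c_k\cdot x).$$
Here $R$ is a known orthogonal matrix. It is the rotary position encoding, and $R=I$ means no encoding. The activation is
$$\sigma(t)=\frac{t}{1+e^{-t}}=\frac t2+\frac{t^2}4-\frac{t^4}{48}+\cdots,$$
and $\sigma(t)-t/2$ is even. The layer maps $X$ to $(\Phi(u_1),\dots,\Phi(u_N))$, where
$$u_i=x_i+\sum_hM_h\frac{\sum_{j\le i}\exp\big(\nu(x_j)^\top W_{h,i-j}\,\nu(x_i)\big)\,\nu(x_j)}{\sum_{j\le i}\exp\big(\nu(x_j)^\top W_{h,i-j}\,\nu(x_i)\big)},\qquad \Phi=\nu'\circ(\mathrm{id}+F\circ\nu)\circ\nu'. \tag{1}$$

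The normalisations are $\nu(x)=x/\sqrt{1+\kappa\|x\|^2}$ and $\nu'(x)=x/\sqrt{1+\kappa'\|x\|^2}$. The constants $\kappa,\kappa'\ge0$ are known and may vary between sublayers.

- Taking $\kappa=\kappa'=0$ removes normalisation.
- Taking $\kappa>0=\kappa'$ gives the LLaMA architecture (Touvron et al., 2023). The unknown gains are absorbed into adjacent matrices.
- Taking $\kappa'>0=\kappa$ gives post-normalisation without learned gains.

We write $u^\ell_i$ and $x^\ell_i=\Phi_\ell(u_i^\ell)$ for the states in layer $\ell$. The output is $f(X)=U\nu(x^L_N)$, with $U\in\mathbb R^{d_{\rm out}\times d}$ unknown. A *classifier* has $U=w^\top$.

**Oracles.** A value query returns $f(X)$ within $\tau$ in each coordinate. A membership query to a classifier returns $1$ if $f(X)>\tau$, returns $0$ if $f(X)<-\tau$, and may return either bit otherwise.

**Parameters.** We merge matrices that only occur in products. The parameters are $U$ and, for each layer, the unordered collections $\{(M_h,W_{h,0},W_{h,1})\}_h$ and $\{(a_k,b_kc_k^\top)\}_k$. They determine $f$ at all lengths, because $W_{h,\Delta}=(W_{h,1}W_{h,0}^+)^\Delta W_{h,0}$ when $K_h$ and $Q_h$ have rank $r$.

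The labels of a classifier depend on $b_k,c_k$ in the last layer only through $\tilde c_k=(w\cdot b_k)c_k$. For a classifier, the parameters of that FFN are therefore the pairs $(a_k,\tilde c_k)$. We scale $w$ and the $\tilde c_k$ together so that $\|w\|_\infty=1$.

**Non-degeneracy.** We assume the following in every layer.

- **(A1)** The $d\times d$ matrices $Q,K,V,O$ assembled from the heads are invertible, and no negative integer is an eigenvalue of $S=OV=\sum_hM_h$.
- **(A2)** All $b_k$ are nonzero, and the $2m$ quadratic forms $(a_k\cdot x)^2$ and $(a_k\cdot x)(c_k\cdot x)$ are linearly independent.

For a classifier we add two conditions on the last layer.

- **(A3)** We have $w\ne0$. On $w^\perp$, the $2m$ forms $(a_k\cdot x)^2$ and $(a_k\cdot x)(\tilde c_k\cdot x)$ are independent. Also on $w^\perp$, the form $\sum_k(a_k\cdot x)(\tilde c_k\cdot x)$ is nondegenerate and does not divide $\sum_k(a_k\cdot x)^2(\tilde c_k\cdot x)$.
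- **(A4)** Let $\varphi=w\cdot\Phi_L$. If $\xi:\mathbb R^d\to\mathbb R^d$ is a polynomial map of degree at most 6, $e$ is a power series, and $\nabla\varphi\cdot\xi+e\varphi$ has no terms of degree at most $k_0$, then $\xi=0$.

Here $k_0\ge1$ is an absolute constant, fixed in Appendix B. Condition (A4) says that no low-degree vector field is tangent to the surface $\varphi=0$. Appendix B proves the following.

**Proposition 3.1.** *If $4m\le d(d+1)$, then (A1) and (A2) hold for almost all weights. If $d-1\le m\le d(d-9)/8$, then (A1)–(A4) hold for almost all weights.*

**Learning objective.** The known constants $R,\kappa,\kappa'$ are $B$-bit rationals. We consider two regimes.

- In the *exact regime*, all weights are $B$-bit rationals. The learner must output the parameters exactly.
- In the *smoothed regime*, the weights are independent random variables in $[-2^B,2^B]$ with densities at most $2^B$. An example is any bounded network with a little uniform noise added. With probability $1-\delta$ over the weights, every parameter must be found within $\varepsilon$.

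Let $n=L+d+m+d_{\rm out}+B$, with $\log(1/(\varepsilon\delta))$ added in the smoothed regime. *Learning in polynomial time* means succeeding in both regimes with $\mathrm{poly}(n)$ bit operations, at some tolerance $\tau=2^{-\mathrm{poly}(n)}$.

**Notation.** The *jet* of a map is its Taylor polynomial of degree 5 at the origin. Jets of maps fixing the origin can be composed, and they can be inverted when the linear part is invertible. A *unit* is a power series with positive constant term.

## 4 Learning Deep Transformers with Value Queries

**Theorem 4.1.** *Assume (A1), (A2) and $\operatorname{rank}U=d$. A deterministic algorithm learns the parameters in polynomial time from $O(L^6r^6d^5)$ non-adaptive value queries. Each query has $O(Lr)$ tokens of norm at most 1.*

In this section and the next we describe *ideal* algorithms, which receive exact Taylor coefficients and compute exactly. Section 6 implements them with queries and finite precision.

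Let $C$ be the Cesàro matrix, $(C\zeta)_i=\frac1i\sum_{j\le i}\zeta_j$. The scores in (1) have no constant or linear terms, and $\nu$ and $\Phi$ have identity linear part. So the linear part of layer $\ell$ is $I+C\otimes S_\ell$. Define
$$P_\ell(\lambda)=(I+\lambda S_\ell)\cdots(I+\lambda S_1)=\sum_{e=0}^\ell P_{\ell,e}\lambda^e,\qquad \Gamma_\ell=P_{\ell,\ell}=S_\ell\cdots S_1,$$
with $P_0=\Gamma_0=I$. Since $C$ is triangular with $C_{ii}=1/i$,
$$\frac{\partial x_i^\ell}{\partial x_i}(0)=\frac{\partial u_i^\ell}{\partial x_i}(0)=P_\ell(1/i). \tag{2}$$
By (A1), the matrices $\Gamma_\ell$, $P_\ell(1/i)$ and $I+C\otimes S_\ell$ are invertible.

### 4.1 Inserting a token into a chosen layer

**Lemma 4.2.** *Let $\ell\le L$, let $p$ be an integer, and let $J$ be an interval of $L(r+2)$ positions. One can compute a rational sequence $\zeta$ such that, for $0\le e<\ell$, the sequence $C^e\zeta$ is supported in $J$ and*
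$$\sum_j(C^e\zeta)_j=\mathbf 1_{e=\ell-1},\qquad \sum_j(C^e\zeta)_jR^{-j}=\mathbf 1_{e=\ell-1}\,R^{-p}. \tag{3}$$

We call $\zeta$ an *$(\ell,p)$-carrier*. It does not depend on the unknown weights.

*Proof.* Identify a finitely supported sequence with the polynomial $g(z)=\sum_jg_jz^j$. Since $(C^{-1}g)_j=jg_j-(j-1)g_{j-1}$, the matrix $C^{-1}$ acts as $D=z(1-z)\frac{d}{dz}$.

Let $\Omega$ consist of $1$ and the eigenvalues of $R^{-1}$. These are at most $r+1$ nonzero numbers. Hermite interpolation gives $g=z^{\min J}g_0$, with $\deg g_0<\ell(r+1)$, such that
$$g(z)=\omega^p+O\big((z-\omega)^\ell\big)\quad\text{at every }\omega\in\Omega.$$
Put $\zeta=D^{\ell-1}g$, so that $C^e\zeta=D^{\ell-1-e}g$. Each application of $D$ extends the support by at most one position to the right, so all these sequences are supported in $J$. The value of $C^e\zeta$ at $\omega$ is $\omega^p$ if $e=\ell-1$ and is zero otherwise. As $R$ is diagonalisable, (3) follows.

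Finally, (3) is a rational linear system of polynomial size in the coefficients of $g$. It has a complex solution, so Gaussian elimination finds a rational one. ∎

Below, $\equiv$ denotes equality of power series modulo $t_1^2,\dots,t_k^2$. It preserves all coefficients in which each $t_i$ occurs at most once. The sequence $\zeta\otimes v$ has tokens $\zeta_jv$.

**Lemma 4.3 (Virtual token).** *Let $\zeta^1,\dots,\zeta^k$ be $(\ell,p)$-carriers on disjoint intervals $J_1,\dots,J_k\subseteq[1,n_0]$. Let $Y$ be an input of length $N>n_0$ whose first $n_0$ tokens vanish. On input $Y$, let $y=x_N^{\ell-1}$, and let $\mu_h$ and $Z_h$ be the numerator and denominator in (1) for head $h$ of layer $\ell$ at position $N$. Put*
$$X=Y+\sum_it_i\,\zeta^i\otimes v_i,\qquad s=\Gamma_{\ell-1}\sum_it_iv_i.$$
*Then*
$$u^\ell_N(X)\equiv y+\sum_hM_h\,\frac{\mu_h+s}{Z_h+s^\top W_{h,N-p}\,\nu(y)}. \tag{4}$$

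*Proof.* We show by induction on $q\le\ell-1$ that the states after $q$ layers are as follows, up to $\equiv$.

- Positions after $n_0$ hold the same states as on input $Y$.
- A position $j\in J_i$ holds $t_iz_j$, where $z_j=\sum_{e\le q}(C^e\zeta^i)_jP_{q,e}v_i$.
- All other positions hold zero.

This is clear for $q=0$. Suppose it holds for $q$, and consider a head in layer $q+1$. For $j\in J_i$ and any normalised query vector $\hat y$,
$$\nu(t_iz_j)\equiv t_iz_j,\qquad \exp(t_iz_j^\top W\hat y)\equiv1+t_iz_j^\top W\hat y.$$
Take a query position $j'$ after $J_i$. Compared with zero tokens on $J_i$, this interval adds
$$t_i\sum_{j\in J_i}z_j\ \text{ to the numerator},\qquad t_i\sum_{j\in J_i}z_j^\top K_h^\top R^{j'-j}Q_h\hat y\ \text{ to the denominator}.$$
By (3), both terms vanish if $q<\ell-1$. If $q=\ell-1$, they equal $t_i\Gamma_{\ell-1}v_i$ and $t_i(\Gamma_{\ell-1}v_i)^\top W_{h,j'-p}\hat y$.

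Let $q<\ell-1$. Then $J_i$ affects no position outside itself. At $j\in J_i$ the query is a multiple of $t_i$, so the denominator is $j$, and the state after attention is $t_i(z_j+S_{q+1}(Cz)_j)$. The map $\Phi$ leaves multiples of $t_i$ unchanged. This completes the induction, and the case $q=\ell-1$ gives (4). ∎

### 4.2 Removing one layer at a time

**Proposition 4.4.** *Assume (A1) and (A2). Let $n_1\ge0$, $n_0=n_1+5L(r+2)$ and $N^*=n_0+L+1$. Consider only inputs whose first $n_1$ tokens vanish, and states at positions up to $N^*$.*

*(a) The jet of $x^\ell$ yields the FFN parameters of layer $\ell$ and the jet of $u^\ell$.*

*(b) The jet of $u^\ell$ yields the attention parameters of layer $\ell$ and the jet of $x^{\ell-1}$.*

*Each part takes $\mathrm{poly}(n,n_1)$ ideal operations.*

*Proof.* All carriers are placed in $(n_1,n_0]$.

*(a) Recovering the FFN.* Take $Y=0$ and $N=n_0+1$. Then (4) reads
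$$u_N^\ell\equiv\frac1N\,\Gamma_\ell\sum_it_iv_i. \tag{5}$$
Hence the coefficient of $t_1\cdots t_k$ in $x_N^\ell$ is
$$N^{-k}\,D^k\Phi_\ell(0)[\Gamma_\ell v_1,\dots,\Gamma_\ell v_k].$$
For $k\le5$ it can be computed from the given jet. The case $k=1$ gives the invertible matrix $\Gamma_\ell$, and the other cases then give the jet of $\Phi_\ell$.

Inverting this jet at every position gives the jet of $u^\ell$. Removing the known normalisations from $\Phi_\ell$ gives the jet of $F$. Lemma A.1 recovers the FFN parameters from its parts of degrees 2 and 5.

*(b) Recovering attention.* Equation (5) again gives $\Gamma_\ell$. For $\Delta\in\{0,1\}$ define
$$T_\Delta(v,y)=\sum_hM_hv\,(v^\top W_{h,\Delta}\,y).$$
Use two $(\ell,N-\Delta)$-carriers with $v_1=v_2=v$. Let $Y$ have the single nonzero token $t_0a$ at position $N$, and work also modulo $t_0^2$. Then $y=\mu_h=t_0P_{\ell-1}(1/N)a$ and $Z_h=N$. By (4), the coefficient of $t_0t_1t_2$ in $u_N^\ell$ is
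$$-\frac2{N^2}\,T_\Delta\big(\Gamma_{\ell-1}v,\;P_{\ell-1}(1/N)\,a\big).$$
After removing the prefactor, this is a polynomial of degree at most $\ell-1$ in $1/N$. Interpolate it from $\ell$ values of $N\in(n_0,N^*]$. Its constant coefficient is $T_\Delta(\Gamma_{\ell-1}v,a)$, and its coefficient of degree $\ell-1$ is $T_\Delta(\Gamma_{\ell-1}v,\Gamma_{\ell-1}a)$.

The linear map $a\mapsto T_0(\cdot,a)$ is injective. Indeed, if $T_0(\cdot,a)=0$, then invertibility of $O$ gives $V_hv\,(K_hv)^\top Q_ha=0$ for all $v$ and $h$, so $Qa=0$. Comparing the two coefficients therefore determines $\Gamma_{\ell-1}$ by a linear system. We now know $T_0$, $T_1$ and $S_\ell=\Gamma_\ell\Gamma_{\ell-1}^{-1}$.

To separate the heads, solve the linear system
$$A\,T_0(v,y)=T_0(v,A'y)\quad\text{for all }v,y$$
in the matrices $A$ and $A'$. Write $A=OEO^{-1}$ and $A'=Q^{-1}E'Q$, with $r\times r$ blocks $E_{gh}$ and $E'_{gh}$. The system becomes
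$$E_{gh}V_hv\,(K_hv)^\top=V_gv\,(K_gv)^\top E'_{gh}\quad\text{for all }g,h,v.$$
So $E_{gh}V_hv$ is parallel to $V_gv$ for almost all $v$. If $g\neq h$, the vectors $V_gv$ and $V_hv$ vary independently in $\mathbb R^r$, and $r\ge2$ forces $E_{gh}=0$. If $g=h$, the block must be scalar. Conversely, any scalar diagonal blocks with $E'=E$ solve the system.

Thus $A$ ranges over the span of the projections $\Pi_h$, where $\Pi_h$ projects onto the columns of $O_h$ along those of the other heads. Take a basis $A_1,\dots,A_H$ of this span. For some integer $1\le j\le H^3$, the matrix $\sum_ij^{i-1}A_i$ has $H$ distinct eigenvalues, and its spectral projections are the $\Pi_h$. Then $M_h=\Pi_hS_\ell$, and the identity $\Pi_hT_\Delta(v,y)=M_hv\,(v^\top W_{h,\Delta}y)$ determines $W_{h,\Delta}$.

The map $x^{\ell-1}\mapsto u^\ell$ is now known, and its linear part is invertible. Inverting its jet gives the jet of $x^{\ell-1}$. ∎

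*Proof of Theorem 4.1.* Take $n_1=0$, and obtain the jet of $f$ at every length up to $N^*=O(Lr)$. By (2), the derivative in the last token at length $i$ is $UP_L(1/i)$. Interpolation from $L+1$ lengths gives $UP_L(0)=U$. Applying $\nu^{-1}\circ U^+$ gives the jet of $x^L$. Now apply Proposition 4.4 for $\ell=L,\dots,1$. Section 6 obtains each jet of $f$ from $O((N^*d)^5)$ queries and bounds the precision. ∎

**Discussion.** The order of differentiation does not grow with the depth. Only the sequence length does, which is why the running time is polynomial in $L$. The case $m=0$ covers deep attention-only networks.

## 5 Learning from Membership Queries

**Theorem 5.1.** *Let $d-1\le m\le d(d-9)/8$, and let the target be a classifier satisfying (A1)–(A4). A deterministic algorithm learns its parameters in polynomial time from membership queries. Each query has $O(Lr)$ tokens of norm at most 1.*

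Labels near the origin determine $f$ only up to multiplication by a unit. We show that this still yields the vector-valued state $u^L$, to which Proposition 4.4 applies.

*Proof.* Put $k=k_0+5$ and $n_1=kL(r+2)$, and let $N^*$ be as in Proposition 4.4. The first two phases are run for every length $N\in(n_1,N^*]$.

*(i) An equation for the boundary.* The gradient of $f$ in the last token at the origin is $P_L(1/N)^\top w\ne0$. Let $z$ be a direction supported on the last token with $\partial_zf(0)>0$. Define $\tilde f(X)$ as the small solution $t$ of $f(X-tz)=0$. Then $\tilde f$ is analytic, $\tilde f(X-tz)=\tilde f(X)-t$, and
$$f(X)=\tilde f(X)\int_0^1\partial_zf\big(X-\theta\tilde f(X)z\big)\,d\theta.$$
So $\tilde f$ is a unit times $f$. Lemma 6.2 finds $z$ and evaluates $\tilde f$ by membership queries. The ideal algorithm receives the Taylor coefficients of $\tilde f$ through degree $k+5$.

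*(ii) Reading the hidden state.* Place $k$ $(L,N)$-carriers in $[1,n_1]$, and let $Y$ vanish there. Put
$$X=Y+N\sum_it_i\,\zeta^i\otimes v_i,\qquad v=\sum_it_iv_i.$$
The right side of (4) depends on the $t_i$ only through $v$, and equals $\Gamma_Lv$ at $Y=0$. Write it as
$$\Gamma_L\big(v+\xi(v,Y)\big),\qquad \xi=\xi_1+\xi_2+\cdots,$$
where $\xi_j$ is homogeneous of degree $j$ in $Y$. When the denominator in (4) is expanded, each factor $s$ comes with a factor $\nu(y)$, which vanishes at $Y=0$. Therefore **$\xi_j$ is a polynomial of degree at most $j+1$ in $v$.**

We have $f(X)\equiv G(v,Y)$, where $G$ is a unit times $\varphi(\Gamma_L(v+\xi))$. Define $\tilde G(v,Y)$ by $G(v,Y-\tilde Gz)=0$. As in phase (i), it is a unit times $G$. Moreover $f(X-\tilde Gz)\equiv0$, so $\tilde f(X)\equiv\tilde G(v,Y)$. The coefficients of $\tilde f$ thus give all coefficients of $\tilde G$ of degree at most $k$ in $v$ and at most 5 in $Y$.

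Put $g(v)=\tilde G(v,0)$, which is a unit times $\varphi(\Gamma_Lv)$. Condition (A4) is invariant under units and invertible linear substitutions, so it holds for $g$. Also
$$\tilde G(v,Y)=(1+e_1+e_2+\cdots)\;g\big(v+\xi(v,Y)\big),$$
where $e_j(v,Y)$ is homogeneous of degree $j$ in $Y$. The part of degree $j$ in $Y$ is
$$\tilde G_j=e_j\,g+\nabla g\cdot\xi_j+\mathcal R_j, \tag{6}$$
where $\mathcal R_j$ is a polynomial in the $e_i,\xi_i$ with $i<j$ and in the derivatives of $g$ of order at most $j$.

We determine, for $j=1,\dots,5$, all of $\xi_j$ and the terms of $e_j$ through degree $k-j-1$ in $v$. By induction, $\mathcal R_j$ is known through degree $k-j\ge k_0$. Truncated at that degree, (6) is a linear system for $\xi_j$ and $e_j$. Since $\xi_j$ has degree at most 6 in $v$, condition (A4), applied to each monomial in $Y$, shows that $\xi_j$ is unique. Since $g$ has a nonzero linear part, $e_j$ is then unique through degree $k-j-1$.

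Setting $v=0$ gives the jet of $\xi(0,Y)=\Gamma_L^{-1}u_N^L(Y)$. Its derivative in the last token is $\Gamma_L^{-1}P_L(1/N)$, so interpolation over $N$ gives $\Gamma_L^{-1}$. We now have the jet of $u^L$ on inputs whose first $n_1$ tokens vanish. Proposition 4.4 recovers all $L$ attention layers and the first $L-1$ FFNs.

*(iii) Recovering the last FFN.* In the coordinates $x=\nu(\nu'(u))$, the function $\varphi$ is a unit times
$$\chi(x)=\omega\,(1-\kappa\|x\|^2)^{-1/2}+\sum_i\sigma(a_i\cdot x)(\tilde c_i\cdot x),\qquad\omega=w\cdot x.$$
From $g$ and $\Gamma_L$ we know a unit multiple $\tilde\chi$ of $\chi$ through degree 6. Rescale $w$ and the $\tilde c_i$ so that this unit has constant term 1. Then $\omega$ is the linear part of $\tilde\chi$.

In this phase, subscripts on series denote homogeneous parts in $x$. As $\sigma(t)-t/2$ is even, $\chi_4=\chi_6=0$. So a linear system yields a polynomial $h$ of degree at most 5, with $h(0)=1$, such that $\psi=h\tilde\chi$ has $\psi_4=\psi_6=0$. Take any solution and write $\psi=(1+e)\chi$. Then
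$$e_1\chi_3+e_2\chi_2+e_3\omega=0,\qquad e_1\chi_5+e_3\chi_3+e_4\chi_2+e_5\omega=0.$$
Modulo $\omega$, the form $\chi_2$ has rank $d-1\ge3$, so it is prime. By (A3) it does not divide $\chi_3$. The first equation therefore forces $\omega$ to divide $e_1$, and then $e_2$. Write $e_1=\alpha\omega$ and $e_2=q\omega$, with $q$ linear. Then $e_3=-\alpha\chi_3-q\chi_2$. Modulo $\omega$ and $\chi_2$, the second equation says $\alpha\chi_3^2=0$, so $\alpha=0$. It follows that
$$\psi_2=\chi_2,\qquad\psi_3=\chi_3+q\omega^2,\qquad\psi_5=\chi_5-q\chi_2^2\ \text{ on }w^\perp. \tag{7}$$

Next we find $q$ on $w^\perp$. Choose coordinates on $w^\perp$, identify linear forms with their coefficient vectors, and write $\chi_2=x^\top\Theta x$. For symmetric $Z$, let $\partial_Z=\sum_{ij}Z_{ij}\partial_i\partial_j$. For a vector $v$, define the known linear operator $\mathcal L_v$ on symmetric matrices by
$$\partial_v\partial_Z\psi_5=x^\top\Theta\,\mathcal L_v(Z)\,\Theta x.$$
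Suppose $Z$ satisfies
$$a_i^\top Za_i=a_i^\top Z\tilde c_i=0\ \ (i\in[m]),\qquad Zq=Z\Theta v=0,\qquad\operatorname{tr}(\Theta Z)=0.$$
Then $\partial_Z\chi_5=0$ and $\partial_Z(q\chi_2^2)=8q(x)\,x^\top\Theta Z\Theta x$. Hence $\mathcal L_v(Z)=-8q(v)Z$.

These are at most $2m+2d-1$ conditions in a space of dimension $d(d-1)/2$. By the bound on $m$, the solutions have more than half that dimension. So $-8q(v)$ is the unique eigenvalue of $\mathcal L_v$ whose multiplicity exceeds half the dimension. It is read off from the gcd of the characteristic polynomial and its derivatives up to that order. Letting $v$ run through a basis gives $q$.

By (7), we now know $\chi_2$ and $\chi_5$ on $w^\perp$. Lemma A.1 gives the restrictions $\bar a_i,\bar c_i$ of the linear forms $a_i\cdot x$ and $\tilde c_i\cdot x$ to $w^\perp$. Let $\bar x$ be the orthogonal projection of $x$ onto $w^\perp$, and write
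$$a_i\cdot x=\bar a_i(\bar x)+\alpha_i\omega,\qquad \tilde c_i\cdot x=\bar c_i(\bar x)+\beta_i\omega.$$
By (7), the coefficient of $\omega^1$ in $\psi_3$ is
$$\frac\kappa2\|\bar x\|^2+\frac14\sum_i\big(2\alpha_i\,\bar a_i\bar c_i+\beta_i\,\bar a_i^2\big).$$
By (A3), this determines every $\alpha_i$ and $\beta_i$. Normalising $\|w\|_\infty=1$ completes the ideal algorithm, and Section 6 implements it. ∎

**Discussion.** A scalar value oracle can answer membership queries. So the theorem also learns deep unnormalised regressors, with one further value query to fix the output scale.

## 6 Robustness and Stability of Learning

The ideal algorithms perform $\mathrm{poly}(n)$ operations of four kinds: arithmetic, sign tests, real cube roots, and finding the roots of a squarefree real-rooted polynomial. We first show that the numbers involved are well separated from zero.

**Lemma 6.1.** *There is a known $\gamma=2^{-\mathrm{poly}(n)}$ for which the following holds, always in the exact regime and with probability $1-\delta$ in the smoothed regime. Every number computed by an ideal algorithm, every difference of two extracted roots, and every entry of $UP_L(1/N)$ for $N\le N^*$ is either zero or has modulus in $[\gamma,1/\gamma]$.*

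*Proof.* Call a function of the weights *tame* if it is a quotient of integer polynomials whose degrees and coefficient lengths are $\mathrm{poly}(n)$.

The Taylor coefficients of constant order of one sublayer are tame. Composition with a map fixing the origin acts linearly on polynomials truncated at a constant degree. So the coefficients of $x^\ell$, $u^\ell$ and $f$ are entries of products of $O(L)$ tame matrices of polynomial size, and are tame. Those of $\tilde f$ follow by a constant number of implicit differentiations.

Each part of Proposition 4.4, each phase of Theorem 5.1, and the recovery of $U$ start from such coefficients. Each applies a bounded number of rounds of matrix products and powers, elimination, characteristic polynomials and gcds. The intermediate values are ratios of determinants of polynomial size. The extracted roots are tame as well. They are $0$, the numbers $\operatorname{tr}(A\Pi_h)/r$, and the numbers $\hat a_k\cdot v$ and $a_k\cdot v_0$ of Lemma A.1. The bounds do not compound across layers, because each use of Proposition 4.4 returns the true jet of a shorter network.

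Thus each number in question is the value of a tame function with nonvanishing denominator. That function depends only on the test outcomes, the directions $z\in\{\pm1\}^d$ chosen in Lemma 6.2, and the matching of roots to heads and units. There are at most $2^{\mathrm{poly}(n)}$ possibilities.

All numerators and denominators have modulus at most $2^{\mathrm{poly}(n)}$. In the exact regime their values are rationals of polynomial length, which proves the claim.

In the smoothed regime, a nonzero integer polynomial $p$ of degree at most $D$ satisfies
$$\Pr\big[|p|<t^D\big]\le2^{B+1}Dt\qquad(0<t\le1).$$
To see this, factor $p$ over $\mathbb C$ in its last variable, where it has degree $e$, say. Each of the $e$ linear factors has modulus below $t$ with probability at most $2^{B+1}t$. The leading coefficient has degree at most $D-e$ and is handled by induction. A union bound with $t=2^{-\mathrm{poly}(n)}$ finishes the proof. ∎

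**Lemma 6.2.** *Fix a constant $k$ and a length $N\le N^*$, and suppose the conclusion of Lemma 6.1 holds. The Taylor coefficients of $f$ through degree $k$ can be found within $2^{-q}$ from $O((Nd)^k)$ non-adaptive value queries. For a classifier, membership queries yield a suitable direction $z$ and the coefficients of $\tilde f$ to the same accuracy. Both take time $\mathrm{poly}(n,q)$ at tolerance $2^{-\mathrm{poly}(n,q)}$.*

*Proof.* Choose $\Lambda=2^{\mathrm{poly}(n)}$ large enough. On complex tokens of norm at most $1/\Lambda$, all scores, all arguments of $\sigma$, and the quantities $\kappa x^\top x$ and $\kappa'x^\top x$ have modulus at most $1/2$. Each exponential in (1) then has real part at least $1/2$. So each layer and the readout are holomorphic there, and increase the largest token norm by a factor of at most $\Lambda$. Hence $f$ is holomorphic and bounded by 1 on a polydisc of radius $\rho=2^{-\mathrm{poly}(n)}\le1/d$. All queries lie in this polydisc.

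*Value queries.* By Cauchy's estimate, the Taylor remainder after degree $k$ is at most $2(\|X\|_\infty/\rho)^{k+1}$ when $\|X\|_\infty\le\rho/2$. Query the points $\eta\alpha$, for nonnegative integer vectors $\alpha$ with $\|\alpha\|_1\le k$. Newton's interpolation formula gives each coefficient with error at most
$$\mathrm{poly}(Nd)\;\eta^{-k}\big(\tau+(k\eta/\rho)^{k+1}\big).$$
Choose first $\eta$ and then $\tau$ to make this at most $2^{-q}$.

*Membership queries.* Let $g$ be the gradient of $f$ in the last token at the origin, so that $\|g\|_1\ge\gamma$. Query a sufficiently small positive multiple of each coordinate direction of that token, and record the answers as $z\in\{\pm1\}^d$. The remainder bound makes the sign correct whenever $|g_i|\ge\gamma/(4d)$. Hence $g\cdot z\ge\gamma/2$.

Cauchy's estimates give radii $\rho_2\le\rho_1\le\rho/2$, both $2^{-\mathrm{poly}(n)}$, with two properties. On the polydisc of radius $2\rho_1$ we have $|\partial_zf-g\cdot z|\le\gamma/4$. On that of radius $\rho_2$ we have $|f|\le\gamma\rho_1/4$. For $X$ in the smaller polydisc, the map
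$$t\mapsto t+\frac{f(X-tz)}{g\cdot z}$$
is a $\frac12$-contraction of the disc $|t|\le\rho_1$. Its fixed point $\tilde f(X)$ is therefore holomorphic and bounded by 1.

For real $X$, the function $t\mapsto f(X-tz)$ has slope at most $-\gamma/4$. So $j$ bisection steps find $\tilde f(X)$ within $2^{-j}+4\tau/\gamma$. This simulates a value oracle for $\tilde f$, to which the interpolation above applies. ∎

**Completing the proofs of Theorems 4.1 and 5.1.** Run the ideal algorithm on the approximate coefficients, rounding each result to $q$ fractional bits. In a sign test, treat a number as zero if its modulus is below $\gamma/2$. While errors stay below $\gamma/2$, all tests agree with the ideal run.

By Lemma 6.1, an arithmetic operation or a cube root amplifies small errors by at most $2^{\mathrm{poly}(n)}$. The same holds for root finding. A monic polynomial of degree $D$ with root gaps at least $\gamma$ has modulus at least $t(\gamma/2)^{D-1}$ at distance $t\le\gamma/2$ from a root. Its sign changes therefore persist under a small coefficient error $\eta$, and its roots move by at most $2^{\mathrm{poly}(n)}\eta$. They can be approximated in polynomial time by Sturm sequences and bisection.

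After $\mathrm{poly}(n)$ operations the error is at most $2^{\mathrm{poly}(n)-q}$, so $q=\mathrm{poly}(n)$ suffices. In the exact regime the parameters are rationals of polynomial length, and continued fractions recover them exactly. ∎

## 7 Learnability with ReLU Feedforward Networks

Bhattamishra et al. combine attention with a bias-free ReLU FFN. For that activation, the analogue of Theorem 4.1 fails at depth two. The proof hides a rarely active unit, in the spirit of Jagielski et al. (2020).

**Proposition 7.1.** *Let $L=2$ and $\kappa=\kappa'=0$, and let each $F$ be a bias-free ReLU network with $4d$ units. There is a family of weight settings with entries $O(1)$ and the following property. Choose the target uniformly from the family, and add independent uniform noise of magnitude $1/\mathrm{poly}(d)$ to each weight. Then $2^{\Omega(d)}$ exact value queries are needed to output, with probability $1/2$, a function within $0.01$ of the target on all one-token inputs in $[-1,1]^d$.*

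*Proof.* Index coordinates by $0,\dots,k$, where $k=d-1$. Let the first attention layer be zero, and let $\Phi_1$ have coordinates
$$y_0=|x_0|+\frac1{100k}\sum_{i\ge1}|x_i|,\qquad y_i=\mathrm{ReLU}(x_i+x_0)-\mathrm{ReLU}(x_i-x_0)-x_0.$$
This uses $4k+2$ units. It satisfies $|y_i|\le y_0$ and $y_0\ge\|x\|_1/(100k)$. In the second layer take $M_h=e_0e_0^\top/(100H)$, and let $U=I$. For sufficiently small inverse-polynomial noise, every state $x^1_j$ lies in the convex cone $\{|y_i|\le1.01y_0\}$, and each $M_h$ preserves this cone. So $u^2_N$ lies in it on every input.

Take a code in $\{\pm1\}^k$ with $2^{\Omega(k)}$ words and distance at least $k/4$. For a codeword $s$, let the second FFN have the single nonzero unit
$$e_0\,\mathrm{ReLU}\Big(\frac1k\sum_is_iu_i-0.9\,u_0\Big).$$
After the noise, this unit is active only if $\frac1k\sum_is_iu_i>0.85u_0$. No point of the cone satisfies this for two codewords $s,s'$, because $\frac1k\sum_i(s_i+s'_i)u_i\le1.515u_0$. On the token $(1,s)$, the unit of $s$ contributes more than $0.05$. So one hypothesis is accurate for at most one codeword.

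Fix the noise and the learner's coins, and run the learner with this unit removed. Its $T$ queries can activate at most $T$ codewords, and all other codewords produce the same transcript. The learner therefore succeeds for at most $T+1$ codewords. ∎

### 7.1 Discussion

Our results concern polynomial-time learnability and do not give a practical attack. The exponent in Theorem 5.1 depends on $k_0$, which we have not estimated. Queries lie close to the origin and have polynomially many bits. The tolerated error is exponentially small, whereas Bhattamishra et al. tolerate inverse-polynomial error for one head.

Some condition on the value matrices seems necessary. If they all vanish, the unnormalised model is a deep gated network acting on one token. Since $\sigma(t)-\sigma(-t)=t$, such networks multiply exactly, and learning them would include reconstructing general arithmetic circuits.

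Several cases remain open: biases, grouped-query attention (where $S$ is singular), bidirectional attention, and queries restricted to a finite vocabulary.

## Impact Statement

The results show that bounding input norms, moving the normalisation and returning only labels do not, on their own, rule out polynomial-time extraction. The algorithms need continuous inputs and far more precision than deployed systems use, so they pose no direct threat to such systems.

## A Technical Tools

**Lemma A.1.** *Let $a_k,b_k,c_k$ satisfy (A2), where the $b_k$ may have any dimension. The pairs $(a_k,b_kc_k^\top)$ can be computed with polynomially many ideal operations from*
$$p_2=\sum_kb_k(a_k\cdot x)(c_k\cdot x)\qquad\text{and}\qquad p_5=\sum_kb_k(a_k\cdot x)^4(c_k\cdot x).$$

*Proof.* We use auxiliary vectors $z,v_0,v$, each of which must avoid polynomially many hyperplanes. They can be found among polynomially many points $(1,j,j^2,\dots)$, using the tests given below.

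Suppose all $z\cdot b_k$ are nonzero. Rescale $b_k$ and $c_k$ so that $z\cdot b_k=1$. The symmetric tensor of $5\,z\cdot p_5$ is
$$\mathcal T=\frac d{d\epsilon}\Big|_{\epsilon=0}\sum_k(a_k+\epsilon c_k)^{\otimes5}.$$
Contract one index with $v$ and view the result as a $d^2\times d^2$ matrix. This gives $\mathcal T(v)=ZD(v)Z^\top$. The columns of $Z$ are $a_k\otimes a_k$ and $a_k\otimes c_k+c_k\otimes a_k$, and they are independent by (A2). The matrix $D(v)$ is block diagonal with blocks
$$\begin{pmatrix}c_k\cdot v&a_k\cdot v\\a_k\cdot v&0\end{pmatrix}.$$

Choose $z$ and $v_0$ with $\operatorname{rank}\mathcal T(v_0)=2m$. This holds exactly when all $z\cdot b_k$ and $a_k\cdot v_0$ are nonzero. Put $\hat a_k=a_k/(a_k\cdot v_0)$ and
$$E(v)=\mathcal T(v)\,\mathcal T(v_0)^+=Z\,D(v)D(v_0)^{-1}Z^+.$$
The $k$th block of $D(v)D(v_0)^{-1}$ is upper triangular, with both diagonal entries equal to $\hat a_k\cdot v$. The $\hat a_k$ are distinct and nonzero. So we can choose $v$ such that $E(v)$ has $m$ distinct nonzero eigenvalues, and compute them. The identities
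$$\operatorname{tr}\big(E(v)^jE(x)\big)=2\sum_k(\hat a_k\cdot v)^j(\hat a_k\cdot x),\qquad0\le j<m,$$
form a Vandermonde system for the $\hat a_k$.

Now $z\cdot p_5=\sum_k(\hat a_k\cdot x)^4(g_k\cdot x)$, where $g_k=(a_k\cdot v_0)^4c_k$. Contracting $\mathcal T$ with the symmetric tensor of a quintic form $\pi$ gives $\sum_j\nabla\pi(\hat a_j)\cdot g_j$. By (A2), there is a quadratic form $q_k$ with $q_k(\hat a_j)=\mathbf 1_{j=k}$. Take $\pi(x)=q_k(x)^2(y\cdot x)$. Its gradient vanishes at $\hat a_j$ for $j\ne k$. At $\hat a_k$ it equals
$$y+2(y\cdot\hat a_k)\nabla q_k(\hat a_k).$$
This linear function of $y$ has determinant $1+2\nabla q_k(\hat a_k)\cdot\hat a_k=5$, so varying $y$ determines $g_k$.

Finally,
$$p_2=\sum_k(a_k\cdot v_0)^{-3}\,b_k\,(\hat a_k\cdot x)(g_k\cdot x).$$
By (A2), this determines $(a_k\cdot v_0)^{-3}b_k$. Pairing with $z$ and taking a cube root gives $a_k\cdot v_0$, and hence $a_k$, $b_k$ and $c_k$. ∎

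## B Proof of Proposition 3.1

Condition (A1) clearly holds almost everywhere. When $w_1\ne0$, each clause of (A2)–(A4) says that a matrix with entries rational in the weights has full column rank. For (A4), the matrix sends $\xi$ to the restriction of $\nabla\varphi\cdot\xi$ to the surface $\varphi=0$. Here the surface is written as a graph over $u_2,\dots,u_d$, and the restriction is truncated at degree $k_0$. It therefore suffices to give one example for each clause.

**Independence.** Add units one at a time. Suppose the forms chosen so far span a space of codimension at least 2. Take independent symmetric matrices $Z_1,Z_2$ orthogonal to that space. A new unit adds two dimensions if
$$(a^\top Z_1a)(a^\top Z_2c)\ne(a^\top Z_2a)(a^\top Z_1c).$$
If no such $a,c$ existed, the ratio $a^\top Z_1a/a^\top Z_2a$ would have zero gradient, and $Z_1,Z_2$ would be proportional. This proves (A2) for $4m\le d(d+1)$. The same argument in dimension $d-1$ proves the first clause of (A3).

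**The other clauses of (A3).** Take $w=e_1$, and let $b_k=e_1$ and $a_k=c_k=e_{k+1}$ for $k\le d-1$. Set the remaining units to zero. On $w^\perp$, the form $\sum_{i\ge2}u_i^2$ is nondegenerate and does not divide $\sum_{i\ge2}u_i^3$.

**Condition (A4).** Use the same example, first without normalisation. Then
$$\varphi(u)=u_1+\sum_{i\ge2}u_i^2s_i,\qquad s_i=\frac1{1+e^{-u_i}}.$$

Begin with $d=8$. Suppose $\nabla\varphi\cdot\xi$ vanishes identically on the surface $\varphi=0$. This means
$$\xi_1+\sum_{i\ge2}\big(2u_is_i+u_i^2s_i(1-s_i)\big)\,\xi_i=0,$$
where the components $\xi_i$ are evaluated at $(-\sum_{i\ge2}u_i^2s_i,\,u_2,\dots,u_8)$. The functions $u_i,s_i$ for $i\ge2$ are algebraically independent, so the identity holds with the $s_i$ as free variables.

For distinct $i,j\ge2$, replace $s_i$ by $s_i+t/u_i^2$ and $s_j$ by $s_j-t/u_j^2$. The argument of $\xi$ does not change, and the coefficient of $t^2$ gives
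$$\xi_i/u_i^2+\xi_j/u_j^2=0.$$
Using three indices, we get $\xi_i=0$ for all $i\ge2$, and then $\xi_1=0$. The arguments fill an open set, so $\xi=0$.

The fields of degree at most 6 whose restriction vanishes through degree $k$ form a decreasing sequence of finite-dimensional spaces. We have shown that their intersection is zero. So one of them is zero, and we let $k_0\ge1$ be its index.

The range of $m$ in the proposition forces $d>8$. Suppose a nonzero $\xi$ violates (A4) for this example. Choose a nonzero monomial in some component $\xi_j$. Take a set of eight indices containing $1$, $j$ and the at most six variables of that monomial. Set all other variables to zero. The corresponding partial derivatives of $\varphi$ then vanish, and we obtain a violation in dimension 8. This is a contradiction, so the same $k_0$ works for every $d$.

Finally, restore the normalisations. Multiply $w,a_k,c_k$ by $\Lambda$ and divide $b_k$ by $\Lambda$. Then $\varphi(u/\Lambda)$ is the function of the original example with $\kappa$ and $\kappa'$ divided by $\Lambda^2$. As $\Lambda\to\infty$, its Taylor coefficients converge to those of the unnormalised example. Full column rank is an open condition, and (A4) is invariant under rescaling $u$. So (A4) holds for large $\Lambda$. ∎
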